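# GLOBAL MINIMIZERS OF THE SPECTRAL STOCHASTIC FINITE-ELEMENT EIGENVALUE PROBLEM: LEGENDRE VERSUS CHEBYSHEV

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the global minimizers of Anitescu's spectral stochastic finite-element problem for a real symmetric pencil $Q+\omega D$, $\omega\in[-1,1]$, approximate the lowest eigenvector. The lowest eigenvalue is assumed simple, and the eigenvector nonconstant and confined to a fixed cone. The answer depends on the weight. For the Legendre weight we prove convergence, up to sign, at the optimal geometric rate under a condition on a harmonic measure. The condition holds for generic pencils of size $n\ge3$ once $D$ is scaled to be small. For the Chebyshev weight, when the nearest singularities are one conjugate pair of simple exceptional points, we give an explicit inequality, involving the lemniscate constant, that forces every global minimizer of large odd degree to stay away from the eigenvector and to oscillate. The inequality holds on a set of degrees of positive density for almost every $2\times2$ pencil whose eigenvector turns by at most $70^\circ$. In every size $n\ge3$ there are pencils to which both results apply.

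**Key words.** spectral approximations, stochastic finite element, parametric eigenvalue problems, global minimizers, spurious solutions.

**AMS subject classifications.** 65K05, 65F15, 42C05, 90C26.

## 1. Introduction.

A parametric optimization problem can be discretized by restricting the unknown to polynomials of degree at most $K$ in the parameter, averaging the objective, and testing the constraints against the same polynomials. Anitescu [1] introduced this formulation and showed that its optimality conditions are the spectral stochastic finite-element (SFEM) equations. His main application is the smallest eigenvalue $\lambda(\omega)$, with unit eigenvector $u(\omega)$, of a symmetric pencil $A(\omega)=Q+\omega D$. The discrete problem is then

$$
(SO(K))\qquad \min_{x\in\mathcal P_K^n}\ E(x)=\langle x^TAx\rangle\quad\text{subject to}\quad \Pi_K(|x|^2)=1 .
$$

Here $\langle\cdot\rangle$ is the average for the Legendre or Chebyshev weight, and $\Pi_K$ is the orthogonal projection onto the space $\mathcal P_K$ of polynomials of degree at most $K$.

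The convergence theorem of that paper [1, Theorem 3.10] assumes that the discrete solutions are smooth uniformly in $K$. Removing this assumption, and guaranteeing that a solver has found a global minimum, are left open there. We consider a question that precedes both: *is the global minimizer the point one wants?*

Later work on these equations concerns the root near the exact eigenpair. Newton-type methods for computing it are developed in [7, 2, 5], and Hakula and Laaksonen [8] prove asymptotic convergence of a spectral inverse iteration. The closest work is that of Venier, Gonnella, Pichi, and Rozza [12]. They observe that polynomial chaos Galerkin systems have many oscillatory roots besides those that approximate solution branches, and they prove convergence of the latter. Their uniqueness theorem requires a coercivity condition that excludes a second branch, such as $-u$. To our knowledge, it has not been determined which roots minimize the objective.

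The difficulty is that the constraint does not force $|x|$ to be close to $1$. If $s$ is a scalar polynomial with $\Pi_K(s^2)=1$, then $su$ satisfies the constraint, and its objective value is exponentially close to $\langle\lambda\rangle$. It may lie below $\langle\lambda\rangle$, although something is lost in making $su$ a polynomial of degree $K$. The global minimizer is decided by a competition between two exponentially small terms.

Under the assumptions of Section 3.2, we first show that every global minimizer is exponentially close to $pu$, where $p$ is a scalar polynomial of degree at most $\beta K$ and $\beta<1$ is controlled by a harmonic measure. The two weights then behave differently.

For the Legendre weight we prove a rigidity theorem: if $\beta<3/4$, then $p$ must be exponentially close to $\pm1$ (Theorem 3.5). In that case global minimizers converge, with no smoothness assumption on the discrete solutions (Theorem 3.6).

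For the Chebyshev weight, $\sqrt2\,T_N$ solves the scalar equation when $K=2N-1$. If the nearest singularities are one conjugate pair of simple exceptional points, the gain and the loss of this competitor have the same order, $N^{-3/2}\rho^{-2N}$, where $\rho$ measures the region of analyticity of $u$. We compute both constants. Where the gain wins, global minimizers do not converge (Theorem 3.8).

Section 4 verifies the hypotheses for classes of pencils. In particular, the $2\times2$ example of [1], discretized with Chebyshev polynomials, fails for at least one of every four consecutive large odd degrees.

## 2. Background on Spectral Methods.

The weight on $[-1,1]$ is either $W=\frac12$ (Legendre) or $W=1/(\pi\sqrt{1-\omega^2})$ (Chebyshev). We write $\langle f\rangle=\int fW\,d\omega$ and $\|f\|_W=\langle|f|^2\rangle^{1/2}$, and $\|f\|_\infty$ is the maximum on $[-1,1]$. The index $M$ in $\mathcal P_M$ and $\Pi_M$ need not be an integer. Polynomials $p\in\mathcal P_M$ satisfy [4]

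$$
\|p\|_\infty\le (M+1)\|p\|_W,\qquad \|p'\|_\infty\le M^2\|p\|_\infty,\qquad |p(\cos\theta)|\le e^{M|\operatorname{Im}\theta|}\|p\|_\infty. \tag{2.1}
$$

With $\omega=(z+1/z)/2$, an analytic function has an expansion $f=\sum_{j\in\mathbb Z}\hat f_jz^j$, where $\hat f_{-j}=\hat f_j$. For the Chebyshev weight, $\hat f_j=\langle fT_j\rangle$ for $j\ge0$, and $\Pi_M$ retains the terms with $|j|\le M$. Let $\mathcal E_r$ be the open ellipse bounded by the image of $|z|=r>1$. If $f$ is analytic on its closure, then

$$
|\hat f_j|\le r^{-|j|}\max_{\partial\mathcal E_r}|f|. \tag{2.2}
$$

We use Darboux's method in the following form [6, Chapter VI]. Let $\sum\hat f_jz^j$ have real coefficients and be analytic in $1\le|z|\le\rho$ except at two nonreal points $\zeta_0,\bar\zeta_0$ of modulus $\rho$. Suppose that near $\zeta_0$ it equals $(1-z/\zeta_0)^{-\alpha}$, $0<\alpha<1$, times an analytic function of $(1-z/\zeta_0)^{1/2}$ with value $f_0$ at zero. Then, as $j\to+\infty$,

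$$
\hat f_j=\frac{2j^{\alpha-1}}{\Gamma(\alpha)}\operatorname{Re}(f_0\zeta_0^{-j})+o(j^{\alpha-1}\rho^{-j}). \tag{2.3}
$$

**Notation.** Constants $C$ do not depend on $K$, and $K$ may range over any infinite set of integers. A sequence is *negligible* if it tends to zero geometrically in $K$. We write $\tilde O(\rho^{-tK})$ for a sequence that is $O(r^{-tK})$ for every $1<r<\rho$. For functions these terms refer to $\|\cdot\|_\infty$. By (2.1), for polynomials of degree $O(K)$ they may equally refer to $\|\cdot\|_W$. If $f$ is analytic in $\mathcal E_\rho$, then $f-\Pi_Kf=\tilde O(\rho^{-K})$ for both weights.

Given $0<b\le1$ and an interval $I\subset[-1,1]$ with midpoint $\omega_1$, define

$$
\chi=\big(1-(\omega-\omega_1)^2/4\big)^{\lfloor bK/2\rfloor}\in\mathcal P_{bK}. \tag{2.4}
$$

Then $0\le\chi\le1$ on $[-1,1]$, $\langle\chi\rangle\ge1/(CK)$, and $\chi$ is negligible outside $I$.

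## 3. The Constrained Eigenvalue Problem.

### 3.1. SFEM formulation.

The feasible set of (SO(K)) contains the constant unit vectors and is a closed subset of the sphere $\|x\|_W=1$. A global minimizer therefore exists. We denote by $x_K$ an arbitrary one, and we put $E_K=E(x_K)$ and $E_*=\langle\lambda\rangle$.

For any $x$, define

$$
s=u^Tx,\qquad y=x-su,\qquad h=|x|^2-1=s^2+|y|^2-1 .
$$

Then

$$
E(x)-E_*=\langle y^T(A-\lambda)y\rangle+\langle\lambda h\rangle. \tag{3.1}
$$

If $x$ is feasible, then $h\perp\mathcal P_K$, so

$$
|\langle\lambda h\rangle|\le\|\lambda-\Pi_K\lambda\|_\infty\langle|h|\rangle,\qquad \langle|h|\rangle\le2. \tag{3.2}
$$

### 3.2. Assumptions.

The first two assumptions are in force throughout Section 3.

**[B1]** The smallest eigenvalue $\lambda(\omega)$ is simple on $[-1,1]$, and its analytic unit eigenvector $u(\omega)$ is not constant.

**[B2]** There is a unit vector $u_0$ such that $a(\omega):=u_0^Tu(\omega)\ge2/3$ on $[-1,1]$.

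By [B1], the first term of (3.1) is at least $\gamma_0\|y\|_W^2$, where $\gamma_0>0$ is the smallest spectral gap. Also $\lambda''=-2u'^T(A-\lambda)u'\not\equiv0$, so $\lambda$ is not affine. Since eigenvalues grow at most linearly in $\omega$, the algebraic function $\lambda$ has degree $k\ge2$ and is not entire. Let $\rho\in(1,\infty)$ be the largest number such that $u$ is analytic in $\mathcal E_\rho$. Then $\lambda=u^TAu$ is analytic there too.

Let $\mathcal X$ be the compact Riemann surface of $\lambda$. The eigenvalues of $A$ are analytic near the real axis [9, Section II.6]. Hence the part of $\mathcal X$ over $[-1,1]$ consists of $k$ disjoint segments $I_1,\dots,I_k$, where $I_1$ carries the smallest eigenvalue. Let $\Phi$ be the continuous function on $\mathcal X$ that equals $1$ on $I_1$, equals $0$ on the other segments, and is harmonic elsewhere. The ellipse $\mathcal E_\rho$ lifts to the sheet containing $I_1$. On that sheet we define

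$$
\nu(r)=\max_{\partial\mathcal E_r}\Phi,\qquad \nu=\inf_{1<r<\rho}\nu(r). \tag{3.3}
$$

The strong maximum principle gives $\nu<1$.

The last assumption is used only in Theorem 3.8.

**[B3]** The only singularities of $u$ on $\partial\mathcal E_\rho$ are two nonreal points $\omega_0,\bar\omega_0$. They are *simple exceptional points*: there $\lambda$ meets exactly one other eigenvalue, and the square of their difference has a simple zero.

### 3.3. Structure of the global minimizers.

We begin with a lemma that turns almost feasible points into feasible ones.

**Lemma 3.1.** *Let $s_0=1$ with either weight, or let $s_0=\sqrt2\,T_N$ with the Chebyshev weight and $K=2N-1$. Let $x^0\in\mathcal P_K^n$, and suppose that $x^0-s_0u$ and $\epsilon_K=\|\Pi_K(|x^0|^2-1)\|_W$ are negligible. For large $K$ there is a feasible $x$ with $\|x-x^0\|_\infty\le CK\epsilon_K$.*

**Proof.** The point $x=x^0+pu_0$, with $p\in\mathcal P_K$, is feasible exactly when

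$$
2Bp=-\Pi_K(|x^0|^2-1)-\Pi_K(p^2),\qquad Bp:=\Pi_K(p\,u_0^Tx^0).
$$

We claim that $\|B^{-1}\|\le C$ in the norm $\|\cdot\|_W$. It suffices to prove this with $u_0^Tx^0$ replaced by $s_0a$. For $s_0=1$ it follows from $a\ge2/3$.

In the second case, $p\mapsto\Pi_K(2T_Np)$ sends $(\hat p_j)_{|j|<2N}$ to $(\hat p_{j-N}+\hat p_{j+N})_{|j|<2N}$. On each nonzero residue class modulo $N$, this is the adjacency matrix of a path with four vertices, whose eigenvalues are $\pm(\sqrt5\pm1)/2$. On the zero class it is that of a path with three vertices, whose eigenvalues on even vectors are $\pm\sqrt2$. Since $|a-\frac56|\le\frac16$,

$$
\|\Pi_K(aT_Np)\|_W\ge\Big(\frac56\cdot\frac{\sqrt5-1}{4}-\frac16\Big)\|p\|_W\ge0.09\,\|p\|_W .
$$

This proves the claim.

By (2.1), $\|p^2-q^2\|_W\le(K+1)\|p+q\|_W\|p-q\|_W$ on $\mathcal P_K$. The equation for $p$ is therefore a contraction on a ball of radius $C\epsilon_K$, and (2.1) gives the uniform bound. □

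**Lemma 3.2.** *There are feasible points $x=u+\tilde O(\rho^{-K})$, and $E_K\le E_*+\tilde O(\rho^{-2K})$. Global minimizers satisfy $y=\tilde O(\rho^{-K/2})$.*

**Proof.** Apply Lemma 3.1 to $x^0=\Pi_Ku$. The resulting point has $y,h=\tilde O(\rho^{-K})$, so (3.1) and (3.2) bound $E_K$. For $x_K$, the same relations give $\gamma_0\|y\|_W^2=\tilde O(\rho^{-K})$. Finally, $y=(I-uu^T)x_K$ is within $\tilde O(\rho^{-K})$ of a polynomial of degree at most $2K$, so (2.1) gives the uniform bound. □

Because $y$ is so small, $s$ cannot use all of the available degrees.

**Lemma 3.3.** *Let $(1+\nu)/2<\beta<1$. There are polynomials $p=p_K\in\mathcal P_{\beta K}$ such that $x_K-pu$ and $\Pi_K(p^2-1)$ are negligible.*

**Proof.** Regard $\lambda$ as a function on $\mathcal X$, and put $v=\operatorname{adj}(A-\lambda)u_0$. This vector is meromorphic on $\mathcal X$, with $|v|\le C(1+|\omega|)^{n-1}$.

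On the lifted ellipse, $v=\gamma u$ for an analytic scalar $\gamma$, which does not vanish on $I_1$ by [B1] and [B2]. On $I_j$, $j\ge2$, the vector $v$ lies in an eigenspace for an eigenvalue other than the smallest. It is thus orthogonal to the lowest eigenvector, and $v^Tx_K=v^Ty$ there.

Since $\nu(r)$ is continuous, we can choose $r<\rho$ such that $(1+\nu(r))/2<\beta$ and $\gamma$ has no zero on $\partial\mathcal E_r$. Take the branch $z(\omega)$ with $|z|>1$. The function

$$
\Psi=z^{-K-n}\,v^Tx_K
$$

is bounded and holomorphic off the segments. Its modulus is at most $CK$ on $I_1$ by (2.1), and at most $Cr^{-K/2}$ on the other segments by Lemma 3.2. The maximum principle, applied to $\log|\Psi|$, gives

$$
|\Psi|\le CK\,r^{-(1-\Phi)K/2}.
$$

Hence $|s|\le CK\,r^{(1+\nu(r))K/2}$ on $\partial\mathcal E_r$.

Let $p=\sum_{|j|\le\beta K}\hat s_jz^j$. By (2.2), $s-p$ is negligible. The conclusions follow because $y$ is negligible and $\Pi_K(s^2-1)=-\Pi_K(|y|^2)$. □

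The unused degrees allow an integration by parts, which removes the low modes of $p$.

**Lemma 3.4.** *Let $\frac12\le\beta<1$ and $b=1-\beta$. Suppose that $p\in\mathcal P_{\beta K}$ and that $\Pi_K(p^2-1)$ is negligible. Put $c=\langle p\rangle$ and $\sigma=p-\Pi_{bK}p$. Then $p-c-\sigma$ and $c^2+\|\sigma\|_W^2-1$ are negligible.*

**Proof.** The number $\|p\|_W^2-1$ is negligible, so $\|p\|_\infty\le CK$. Take $q\in\mathcal P_{bK}$ with $\langle q\rangle=0$ and $\|q\|_W=1$. For the Legendre and Chebyshev weights, respectively, define

$$
\tilde q=p'(\omega)\int_{-1}^\omega q(t)\,dt,\qquad\qquad \tilde q=\frac{d\,p(\cos\theta)}{d\theta}\int_0^\theta q(\cos t)\,dt,
$$

where $\omega=\cos\theta$. In both cases $\tilde q\in\mathcal P_K$ and $\|\tilde q\|_W\le K^C$. The integral factor vanishes at both endpoints, so

$$
\langle(p^2-1)\tilde q\rangle=-\langle(p^3/3-p)q\rangle .
$$

Consequently,

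$$
2\langle pq\rangle=\big\langle(p^2-1)(pq+3\tilde q)\big\rangle .
$$

Since $pq+3\tilde q\in\mathcal P_K$, the right side is negligible, uniformly in $q$. Thus $\Pi_{bK}p-c$ is negligible, which proves both claims. □

### 3.4. Convergence for the Legendre weight.

**Theorem 3.5 (rigidity).** *Take the Legendre weight and $\beta<3/4$. If $p=p_K\in\mathcal P_{\beta K}$ and $\Pi_K(p^2-1)$ is negligible, then $\min_\pm\|p\mp1\|_\infty$ is negligible.*

**Proof.** We may assume $\beta\ge\frac12$. By Lemma 3.4, we may also assume that $p=c+\sigma$ with $\sigma\perp\mathcal P_{bK}$. Write

$$
p^2=1+\phi+\varepsilon,\qquad \varepsilon=\Pi_K(p^2-1),\qquad \phi\perp\mathcal P_K .
$$

By (2.1) there is a fixed $\tau\in(0,1]$ such that $|\varepsilon(\cos\theta)|\le1$ for complex $|\theta|\le\tau$ and large $K$. Below, polynomials are evaluated at $\cos\theta$.

*Step 1: Cauchy transforms.* For a real polynomial $f$ and $\operatorname{Im}\theta>0$, let

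$$
\mathcal Cf(\theta)=\frac1{2\pi i}\int_{-1}^1\frac{f(t)\,dt}{\cos\theta-t}.
$$

For $0<\operatorname{Re}\theta<\pi$ we have

$$
\mathcal Cf=fL+i\tilde f,\qquad L(\theta)=\frac12+\frac1{\pi i}\log\cot\frac\theta2,\qquad \tilde f(\omega)=\frac1{2\pi}\int_{-1}^1\frac{f(\omega)-f(t)}{\omega-t}\,dt. \tag{3.4}
$$

Here $\tilde f$ is a real polynomial of lower degree, with $\|\tilde f\|_\infty\le\|f'\|_\infty$. Formula (3.4) continues $\mathcal Cf$ across $(0,\pi)$, and its real part there is $f/2$.

If $f\perp\mathcal P_M$, then $\sin\theta\,\mathcal Cf$ is an analytic function of $e^{i\theta}$ in the unit disk, with a zero of order at least $M$ at the origin. By (3.4) and the Schwarz lemma,

$$
|\sin\theta\,\mathcal Cf(\theta)|\le C(\|f\|_\infty+\|f'\|_\infty)\,e^{-M\operatorname{Im}\theta},\qquad \operatorname{Im}\theta\ge0. \tag{3.5}
$$

We write $X\preceq t$ if $|X(\theta)|\le(K/|\theta|)^Ce^{tK\operatorname{Im}\theta}$ on the quarter disk $0<|\theta|\le\tau$, $\operatorname{Re}\theta\ge0$, $\operatorname{Im}\theta\ge0$. Put

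$$
R=\mathcal C\sigma,\qquad R^*=\sigma-R,\qquad H=\mathcal C\phi,\qquad H^*=\phi-H .
$$

On $(0,\pi)$ the starred functions are the complex conjugates of the unstarred ones. By (3.5) and (2.1),

$$
R\preceq-b,\qquad H\preceq-1,\qquad R^*\preceq\beta .
$$

*Step 2: a function that decays on both sides of the real axis.* Define

$$
F=H-R^2,\qquad G=2cR-F,\qquad F^*=H^*-(R^*)^2,\qquad G^*=2cR^*-F^*,
$$

and

$$
J=GG^*-2FF^* .
$$

Since $2b\le1$, we have $F\preceq-2b$ and $G\preceq-b$. Next,

$$
G+G^*=2c\sigma+\sigma^2-\phi-2RR^*=1-c^2+\varepsilon-2RR^* .
$$

Thus $G^*=Z-2RR^*$, where $Z=1-c^2+\varepsilon-G\preceq0$. Substituting $F^*=2cR^*-G^*$ in $J$ gives

$$
J=G^*(2cR+F)-4cFR^*=Z(2cR+F)-4cHR^*-2FRR^* .
$$

The three terms are $\preceq-b$, $\preceq\beta-1$, and $\preceq\beta-3b$, respectively. Hence

$$
J\preceq-\eta,\qquad \eta=\min(1-\beta,\,3-4\beta)>0 .
$$

The function $J$ is real on $(0,\tau]$. By reflection, for some integer $C$,

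$$
|\theta^CJ(\theta)|\le K^Ce^{-\eta K|\operatorname{Im}\theta|}\qquad\text{for } 0<|\theta|\le\tau,\ \operatorname{Re}\theta\ge0. \tag{3.6}
$$

*Step 3: decay near the endpoint.* We use the barrier familiar from Carlson's theorem [11, Section 5.8]. The harmonic function $V(\theta)=\operatorname{Re}(\theta\log(\theta/\tau))$ satisfies $V\ge-\frac\pi2|\operatorname{Im}\theta|$ on the boundary of the half disk in (3.6). Inside, it satisfies $V\le\operatorname{Re}\theta\,\log(|\theta|/\tau)$. The maximum principle for $\log|\theta^CJ|-\frac2\pi\eta KV$ gives

$$
|\theta^CJ(\theta)|\le K^C\exp\Big(-\frac2\pi\,\eta K\operatorname{Re}\theta\,\log\frac\tau{|\theta|}\Big). \tag{3.7}
$$

By (3.4), $J$ is a polynomial of degree at most four in $L$. Its coefficients are polynomials in $\cos\theta$ of degree at most $3K$, bounded by $K^C$ on $[-1,1]$. The coefficient of $L^4$ is $\sigma^4-2\sigma^4=-\sigma^4$.

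Fix $0<\delta\le e^{-16}\tau$. The function $j(\xi)=J(\delta e^\xi)$ continues analytically to $|\xi|\le16$. By (2.1) and (3.7),

$$
|j|\le C_\delta K^Ce^{3e^{16}\delta K}\quad(|\xi|\le16),\qquad |j|\le C_\delta K^C\exp\Big(-\frac\eta\pi\,\delta K\log\frac\tau{2\delta}\Big)\quad(|\xi|\le\tfrac12).
$$

Hadamard's three circles theorem [10] yields

$$
|j|\le C_\delta K^C\exp\Big(\delta K\Big[\frac{12}5e^{16}-\frac\eta{5\pi}\log\frac\tau{2\delta}\Big]\Big)\qquad(|\xi|\le8).
$$

We choose $\delta$, independently of $K$, so small that the bracket is negative. Then $j$ is negligible on $|\xi|\le8$.

*Step 4: continuation around the endpoint.* Replacing $\xi$ by $\xi+i\pi$ leaves $\cos\theta$ unchanged and replaces $L$ by $L-1$. A fourth difference therefore isolates the coefficient of $L^4$:

$$
\sum_{l=-2}^2(-1)^l\binom4{l+2}j(\xi+i\pi l)=-24\,\sigma\big(\cos(\delta e^\xi)\big)^4 .
$$

For $-1\le\xi\le1$, all five points lie in $|\xi|\le8$. Hence $\sigma$ is negligible on a fixed interval $I$.

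Let $\chi$ be the polynomial (2.4) for $I$. The number $\langle(p^2-1)\chi\rangle$ is negligible, and it differs negligibly from $(c^2-1)\langle\chi\rangle$. Thus $c^2-1$ is negligible. By Lemma 3.4, so is $\sigma$. □

**Note.** Step 4 uses the logarithmic singularity of the Cauchy transform of the Legendre weight. The Chebyshev weight has no such singularity, and $p=\sqrt2\,T_N$ with $K=2N-1$ shows that the theorem is false for it.

**Theorem 3.6.** *Take the Legendre weight, and assume [B1], [B2], and $\nu<1/2$. For large $K$, every global minimizer $x_K$ has a unique Lagrange multiplier $\mu_K\in\mathcal P_K$. With a suitable choice of the sign of $x_K$,*

$$
\|x_K-u\|_\infty+\|\mu_K-\lambda\|_\infty=\tilde O(\rho^{-K}),\qquad E_K-E_*=\tilde O(\rho^{-2K}).
$$

**Proof.** Apply Lemma 3.3 with $\beta<3/4$, and then Theorem 3.5. After a choice of sign, $d=x_K-u=(s-1)u+y$ is negligible. It remains to improve the rate.

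Put $t_K=\|u-\Pi_Ku\|_\infty+\|\lambda-\Pi_K\lambda\|_\infty=\tilde O(\rho^{-K})$. The function $h=2(s-1)+|d|^2$ is orthogonal to the polynomial

$$
u_0^T(x_K-\Pi_Ku)=a(s-1)+u_0^Ty+u_0^T(u-\Pi_Ku).
$$

Since $a\ge2/3$ and $\|d\|_\infty\to0$, this gives

$$
\|s-1\|_W^2\le C(\|y\|_W^2+t_K^2)+o(1)\|d\|_W^2 .
$$

As $\|d\|_W^2=\|s-1\|_W^2+\|y\|_W^2$, it follows that $\|d\|_W\le C(\|y\|_W+t_K)$. On the other hand, (3.1), (3.2), and Lemma 3.2 give

$$
\gamma_0\|y\|_W^2\le\tilde O(\rho^{-2K})+Ct_K\|d\|_W .
$$

Hence $\|d\|_W=\tilde O(\rho^{-K})$. The uniform bound follows from (2.1), applied to $x_K-\Pi_Ku$. The bound for $E_K$ follows from (3.1) and (3.2).

The operator $Bp=\Pi_K(p\,u_0^Tx_K)$ is uniformly positive definite on $\mathcal P_K$ for large $K$. The constraint Jacobian is thus onto, and there is a unique $\mu_K$ with $\Pi_K((A-\mu_K)x_K)=0$. Multiplying this equation by $u_0^T$ gives

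$$
B(\mu_K-\Pi_K\lambda)=\Pi_K\big(u_0^T(A-\lambda)d+(\lambda-\Pi_K\lambda)u_0^Tx_K\big),
$$

which proves the estimate for $\mu_K$. □

**Discussion.** No sequence of polynomials approximates $u$ at a geometric rate better than $\rho^{-K}$. The estimates also bound the polynomially weighted coefficient sums that are assumed bounded in [1, Theorem 3.10]. Under the hypotheses of Theorem 3.6, that assumption is therefore a consequence of global optimality.

### 3.5. Nonconvergence for the Chebyshev weight.

In this subsection $K=2N-1$. We construct a feasible point near $\sqrt2\,T_Nu$ and compute its objective value.

**Lemma 3.7.** *Let $g_N=\sum_{l\in\mathbb Z}\hat u_{N+|l|}z^l$. For large $N$ there is a feasible point $x=\sqrt2\,T_Nu+\tilde O(\rho^{-N})$ with*

$$
E(x)-E_*=\hat\lambda_{2N}+\langle g_N^T(A-\lambda)g_N\rangle+\tilde O(\rho^{-3N}). \tag{3.8}
$$

**Proof.** Put $\psi=u^Tg_N$ and

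$$
x^1=\sqrt2\,T_Nu-\sqrt2\,T_{2N}\,g_N+\tfrac1{\sqrt2}\,\psi u .
$$

By (2.2), the functions $g_N$, $\psi$, and $\psi u$ are $\tilde O(\rho^{-N})$ on every smaller closed ellipse. Their coefficients of index $l$ are thus $O(r^{-N-|l|})$ for every $r<\rho$.

For $l\ge0$, the coefficient of $z^{2N+l}$ in the sum of the first two terms of $x^1$ is $(\hat u_{3N+l}-\hat u_{5N+l})/\sqrt2$. It follows that $x^1-\Pi_Kx^1=\tilde O(\rho^{-3N})$.

The identities $2T_N^2=1+T_{2N}$ and $T_N(2T_{2N}-1)=T_{3N}$ give

$$
|x^1|^2=1+T_{2N}-2T_{3N}\psi+\tilde O(\rho^{-2N}).
$$

The projection $\Pi_K(T_{3N}\psi)$ involves only the coefficients $\hat\psi_l$ with $|l|>N$. Thus $\Pi_K(|x^1|^2-1)=\tilde O(\rho^{-2N})$. Lemma 3.1, applied to $\Pi_Kx^1$, gives a feasible point $x=x^1+\tilde O(\rho^{-2N})$.

Since $(A-\lambda)u=0$, the first term of (3.1) equals

$$
\langle(1+T_{4N})\,g_N^T(A-\lambda)g_N\rangle+\tilde O(\rho^{-3N}),
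$$

and by (2.2) the part containing $T_{4N}$ is $\tilde O(\rho^{-6N})$. The function $h-T_{2N}$ is $\tilde O(\rho^{-N})$ and orthogonal to $\mathcal P_K$. The second term of (3.1) is therefore $\hat\lambda_{2N}+\tilde O(\rho^{-3N})$. □

We now assume [B3] and describe the singularity. Write $\omega_0=(\zeta_0+1/\zeta_0)/2$ with $|\zeta_0|=\rho$, and use the local variable $t=(1-z/\zeta_0)^{1/2}$.

The matrix $uu^T=\operatorname{adj}(\lambda-A)/\partial_\lambda\det(\lambda-A)$ has at most a simple pole at $t=0$, while $\lambda'=u^TDu$ has exactly a simple pole. Hence $t^{1/2}u$ is analytic in $t$, and its value $w$ at $t=0$ satisfies $w^TDw\ne0$. From $u^Tu=1$ and $Au=\lambda u$ we obtain $w^Tw=0$ and $A(\omega_0)w=\lambda(\omega_0)w$. Therefore

$$
w^T\big(A(\omega)-\lambda(\omega)\big)w=(\omega-\omega_0)\,w^TDw. \tag{3.9}
$$

Put $m=(\zeta_0-1/\zeta_0)/2$, so that $m^2=\omega_0^2-1$. Define

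$$
\Lambda=m\,w^TDw,\qquad \varphi_N=\arg(-\Lambda\zeta_0^{-2N}),\qquad \kappa=\frac{|m|}{|w^TDw|}\Big\langle\frac{\bar w^T(A-\lambda)w}{|\omega-\omega_0|^2}\Big\rangle ,
$$

and

$$
\Delta_N=(\varpi-1)\cos\varphi_N-\kappa,\qquad \varpi=\frac{\Gamma(1/4)^2}{2\sqrt{2\pi}}=2.62205\ldots \tag{3.10}
$$

The number $\varpi$ is the lemniscate constant.

**Theorem 3.8.** *Take the Chebyshev weight, and assume [B1]–[B3]. Let $K=2N-1$, where $N$ runs through an infinite set on which $\Delta_N\ge\Delta>0$. There are constants $C_1,C_2,C_3>0$ such that the following hold for large $K$ and every choice of global minimizers $x_K$.*

*(a) $C_1K^{-3/2}\rho^{-K}\le E_*-E_K\le C_2K^{-3/2}\rho^{-K}$.*

*(b) $\big\langle\,\big||x_K|^2-1\big|\,\big\rangle\ge2C_3$ and $\min_\pm\|x_K\mp u\|_W\ge C_3$.*

*(c) On any given interval of positive length in $[-1,1]$, the function $u^Tx_K$ takes both signs once $K$ is large enough.*

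*(d) If $\nu<1/3$, then $x_K\to0$ weakly in $L^2_W$.*

**Proof.** Apply (2.3) to $u$, with $\alpha=\frac14$, and to $z\,d\lambda/dz=\frac12(z-1/z)\,u^TDu$, with $\alpha=\frac12$. This gives

$$
\hat u_j=\frac{2j^{-3/4}}{\Gamma(1/4)}\operatorname{Re}(w\zeta_0^{-j})+o(j^{-3/4}\rho^{-j}),\qquad \hat\lambda_j=\frac{2j^{-3/2}}{\sqrt\pi}\operatorname{Re}(\Lambda\zeta_0^{-j})+o(j^{-3/2}\rho^{-j}). \tag{3.11}
$$

We have $\sum_l\zeta_0^{-|l|}z^l=m/(\omega_0-\omega)$, and this function has average $1$. Summing (3.11) gives, uniformly on $[-1,1]$,

$$
g_N=\frac{2N^{-3/4}}{\Gamma(1/4)}\operatorname{Re}\frac{m\zeta_0^{-N}w}{\omega_0-\omega}+o(N^{-3/4}\rho^{-N}).
$$

Expanding the quadratic form and using (3.9), we find

$$
\langle g_N^T(A-\lambda)g_N\rangle=\frac{2N^{-3/2}}{\Gamma(1/4)^2}\Big(\kappa|\Lambda|\rho^{-2N}-\operatorname{Re}(\Lambda\zeta_0^{-2N})+o(\rho^{-2N})\Big).
$$

By (3.10) and (3.11),

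$$
\hat\lambda_{2N}=\frac{2N^{-3/2}}{\Gamma(1/4)^2}\Big(\varpi\operatorname{Re}(\Lambda\zeta_0^{-2N})+o(\rho^{-2N})\Big).
$$

The feasible point of Lemma 3.7 therefore satisfies

$$
E(x)-E_*=-\frac{2|\Lambda|}{\Gamma(1/4)^2}\,N^{-3/2}\rho^{-2N}\big(\Delta_N+o(1)\big). \tag{3.12}
$$

This proves the lower bound in (a).

By (3.11), $\|\lambda-\Pi_K\lambda\|_\infty\le CK^{-3/2}\rho^{-K}$. Relations (3.1) and (3.2), applied to $x_K$, then give

$$
E_*-E_K\le CK^{-3/2}\rho^{-K}\langle|h|\rangle .
$$

This proves the upper bound in (a) and the first part of (b). The second part follows from $h=(x_K-u)^T(x_K+u)$ and the Cauchy–Schwarz inequality.

For (c), take $p$, $c$, $\sigma$ from Lemmas 3.3 and 3.4. Since $\|x_K\mp u\|_W^2=2\mp2\langle s\rangle$, part (b) shows that $|c|$ stays bounded away from $1$.

Suppose that $s$ fails to take both signs on an interval $I$ for infinitely many $K$. We may assume that $s\ge0$ there. With $\chi$ as in (2.4), the polynomial $(p-1)\chi$ belongs to $\mathcal P_K$. Hence $\langle(p+1)(p-1)^2\chi\rangle$ is negligible. Since $p+1\ge\frac12$ on $I$ and $\chi$ is negligible elsewhere, $\langle(p-1)^2\chi\rangle$ is negligible too. However, up to a negligible term,

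$$
\langle(p-1)^2\chi\rangle=\langle(p^2-1)\chi\rangle-2\langle(p-1)\chi\rangle=2(1-c)\langle\chi\rangle\ge\frac1{CK}.
$$

This contradiction proves (c).

For (d), choose $\beta<2/3$, so that $\beta<2b$. Write $\sigma=S(z)+S(1/z)$, where the exponents of $S$ lie in $(bK,\beta K]$. The exponents of $S(z)S(1/z)$ have modulus less than $bK$, and those of $S(z)^2$ exceed $\beta K$. Thus

$$
(\Pi_{\beta K}-\Pi_{bK})\big((c+\sigma)^2-1\big)=2c\sigma ,
$$

and $c\sigma$ is negligible. Since $\|\sigma\|_W^2=1-c^2+o(1)$ is bounded below, $c$ is negligible. So $x_K-\sigma u$ is negligible. The sequence $\sigma$ is bounded in $L^2_W$ and orthogonal to $\mathcal P_{bK}$, so it tends weakly to zero. □

**Discussion.** At these degrees the optimal value converges geometrically, and $x_K$ is almost parallel to $u$ by Lemma 3.2. Its length and orientation are wrong. A uniform limit of feasible points has length one, so by (b) no subsequence of these $x_K$ converges uniformly. The smoothness assumption of [1, Theorem 3.10] is thus false for them, although the exact solution is analytic.

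## 4. Applications and Examples.

### 4.1. Pencils of size two.

Let $n=2$ and $QD\ne DQ$. Then

$$
\tfrac12(A_{11}-A_{22})+iA_{12}=d_0(\omega-\omega_0)
$$

for some $d_0\ne0$ and some nonreal $\omega_0$. The eigenvalues are $\frac12\operatorname{tr}A\mp|d_0||\omega-\omega_0|$. As $\omega$ crosses $[-1,1]$, the eigenvector turns through an angle $\vartheta<90^\circ$, which is half the angle subtended by $[-1,1]$ at $\omega_0$. Since $\cos45^\circ>2/3$, assumptions [B1]–[B3] all hold.

**Corollary 4.1.** *For such a pencil, $\kappa=1/\operatorname{AGM}(1,\cos\vartheta)$, where AGM is the arithmetic-geometric mean. If $\vartheta\le70^\circ$ and $(\arg\zeta_0)/\pi$ is irrational, then conclusions (a)–(c) of Theorem 3.8 hold on a set of odd degrees of positive density.*

**Proof.** Since $w^Tw=0$, the vector $w$ is a multiple of $(1,\pm i)$. Thus

$$
\bar w^T(A-\lambda)w=|w|^2|d_0||\omega-\omega_0|,\qquad |w^TDw|=|w|^2|d_0|,
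$$

and $\kappa=|m|\langle|\omega-\omega_0|^{-1}\rangle$.

Let $\psi\in[-\vartheta,\vartheta]$ be the direction of $\omega$ as seen from $\omega_0$, measured from the bisector. Computing areas of triangles gives

$$
|\operatorname{Im}\omega_0|\,(1\pm\omega)=|\omega-\omega_0||\omega_0\pm1|\sin(\vartheta\pm\psi),\qquad |\operatorname{Im}\omega_0|\,d\omega=|\omega-\omega_0|^2\,d\psi .
$$

Hence, by Gauss's formula for the complete elliptic integral,

$$
\kappa=\frac1\pi\int_{-\vartheta}^{\vartheta}\frac{d\psi}{\sqrt{\sin^2\vartheta-\sin^2\psi}}=\frac1{\operatorname{AGM}(1,\cos\vartheta)}.
$$

Two steps of the AGM iteration give $\operatorname{AGM}(1,\cos70^\circ)>0.626$, whereas $1/(\varpi-1)<0.617$. Thus $\kappa<\varpi-1$. The angles $\varphi_N$ are equidistributed, so $\{N:\Delta_N\ge\Delta\}$ has positive density for small $\Delta>0$. □

The irrationality condition excludes only a set of pencils of measure zero. It can also be replaced by a finite check.

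**Lemma 4.2.** *Assume [B1]–[B3]. If $\kappa\le1.05$ and $\pm2\arg\zeta_0\in[87^\circ,99^\circ]$ modulo $360^\circ$ for one choice of sign, then $\Delta_N\ge0.003$ for at least one of any four consecutive $N$.*

**Proof.** Four consecutive angles $\varphi_N$ divide the circle into arcs of length at most $99^\circ$. One of these angles is therefore within $49.5^\circ$ of zero, and $1.622\cos49.5^\circ-1.05>0.003$. □

The example of [1, Section 4.3] is

$$
Q_0=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad D_0=\begin{bmatrix}1&0.4\\0.4&0.2\end{bmatrix}.
$$

Here $\omega_0=-1.25(1+i)$ and $\zeta_0\approx-(2.3180+2.7131i)$, so $2\arg\zeta_0\approx98.98^\circ$. Moreover, $\cos2\vartheta=0.68/\sqrt{2.12\cdot0.52}$, which gives $\cos\vartheta>0.9076$ and $\kappa\le(\cos\vartheta)^{-1/2}<1.05$.

Lemma 4.2 applies. With the Chebyshev weight, conclusions (a)–(c) of Theorem 3.8 hold for at least one of every four consecutive large odd degrees. The experiment reported for this pencil in [1] uses the Legendre weight, so there is no conflict with it.

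### 4.2. Pencils with small variation.

We next verify the conditions on $\nu$.

**Theorem 4.3.** *Let the smallest eigenvalue $\lambda_0$ of $Q$ be simple. Suppose that the irreducible factor of $\det(Q+tD-\lambda)$ vanishing at $(0,\lambda_0)$ has degree $k\ge2$ in $\lambda$. Then $A=Q+\epsilon\omega D$ satisfies [B1] and [B2] for small $\epsilon>0$, and*

$$
\limsup_{\epsilon\to0}\nu\le1/k .
$$

*In particular, if $k\ge3$, Theorem 3.6 applies for all small $\epsilon>0$. For an open dense set of pairs $(Q,D)$, the hypotheses hold with $k=n$.*

**Proof.** The eigenvector is not constant because $k\ge2$. The rest of [B1], and [B2], follow by continuity.

In the variable $t=\epsilon\omega$, the surface $\mathcal X$ does not depend on $\epsilon$, and the segments shrink to the $k$ points over $t=0$. The sum of $\Phi$ over the $k$ sheets is bounded and harmonic off $[-\epsilon,\epsilon]$, with boundary values $1$. It is therefore identically $1$.

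Since $0\le\Phi\le1$, every sequence $\epsilon\to0$ has a subsequence along which $\Phi$ converges locally uniformly away from those $k$ points. The limit is bounded and harmonic, so it extends to the compact connected surface $\mathcal X$ and is constant. The constant must be $1/k$.

Choose $t_1>0$ so that $u$ is analytic for $|t|\le t_1$, and take $r=t_1/\epsilon$. The curves $\epsilon\,\partial\mathcal E_r$ tend to the circle $|t|=t_1/2$. Thus $r<\rho$ for small $\epsilon$, and $\nu(r)\to1/k$.

Finally, reducibility of the determinant is an algebraic condition on $(Q,D)$. It fails when $Q$ is diagonal with distinct entries and $D$ is the matrix of ones, because the determinant is then linear in $t$ with coprime coefficients. The irreducible case is therefore open and dense, as is simplicity of $\lambda_0$. □

**Corollary 4.4.** *For every $n\ge3$ there is a nonempty open set of pairs $(Q,D)$ with the following property. For each pair and all sufficiently small $\epsilon>0$, the pencil $Q+\epsilon\omega D$ satisfies both of these statements.*

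*(i) With the Legendre weight, all global minimizers converge to $\pm u$, as in Theorem 3.6.*

*(ii) With the Chebyshev weight, conclusions (a)–(c) of Theorem 3.8 hold for at least one of every four consecutive large odd degrees. If $n\ge4$, the global minimizers tend weakly to zero along these degrees.*

**Proof.** Take pairs close to $(Q_0\oplus100I_{n-2},\,D_0\oplus0)$ whose determinant is irreducible. Theorem 4.3 gives (i), and it gives $\nu<1/3$ when $n\ge4$.

For complex $|t|\le2$, exactly two eigenvalues of $Q+tD$ have modulus less than $50$. The square of their difference is analytic in $t$. By Rouché's theorem it has just two zeros $t_0,\bar t_0$ in this disk, both simple, with $t_0$ close to $-1.25(1+i)$. Hence [B3] holds for small $\epsilon$, with $\omega_0=t_0/\epsilon$.

As $\epsilon\to0$,

$$
2\arg\zeta_0\to2\arg t_0,\qquad \kappa\to\frac{\bar w^T(Q-\lambda_0)w}{|t_0|\,|w^TDw|},
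$$

where $w$ spans the one-dimensional eigenspace of the double eigenvalue of $Q+t_0D$. Both limits depend continuously on $(Q,D)$. At the unperturbed pair they equal $90^\circ$ and $1$. Lemma 4.2 and Theorem 3.8 now give (ii). □

### 4.3. Restoring convergence.

The standard augmented Lagrangian term [3] removes the failure, with no condition on $\nu$.

**Theorem 4.5.** *Assume [B1] and [B2], take either weight, and fix $\gamma>0$. The global minimizers of $E(x)+\gamma\langle(|x|^2-1)^2\rangle$ over the feasible set of (SO(K)) satisfy $\min_\pm\|x\mp u\|_\infty=\tilde O(\rho^{-K})$.*

**Proof.** Comparing with the feasible point of Lemma 3.2, and using (3.1) and (3.2), we get

$$
\gamma_0\|y\|_W^2+\gamma\|h\|_W^2\le\tilde O(\rho^{-2K})+\tilde O(\rho^{-K})\|h\|_W .
$$

Thus $y$ and $h$ are $\tilde O(\rho^{-K})$, uniformly as in the proof of Lemma 3.2. It follows that $s^2=1+\tilde O(\rho^{-K})$. Since $s$ is continuous, it has constant sign for large $K$. □

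## 5. Conclusions.

Whether global minimization in the SFEM eigenvalue problem recovers the eigenvector depends on the orthogonal polynomials used. For generic pencils of size at least three with sufficiently small variation, it does so with the Legendre weight. For an open set of those same pencils, it fails with the Chebyshev weight at a positive proportion of the degrees. At those degrees a guarantee of global optimality would certify an oscillating solution.

Several cases are not settled here. Theorem 3.6 requires $\nu<1/2$, which we have not obtained for $2\times2$ pencils. Extending Theorem 3.5 to every $\beta<1$ would remove this condition. For the Chebyshev weight, (3.12) gives the value of one competitor, so we do not claim convergence at even degrees or where $\Delta_N<0$. All the results concern a single parameter.
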